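# A necessary and sufficient condition for a bridge job to postpone retirement in portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether access to a *bridge job*, one with lower pay and higher satisfaction, makes a borrowing constrained investor retire later. We work in the model of Jeon and Koo (2021), extended to an arbitrary credit limit, and compare optimal retirement dates path by path. If wages are cut so that welfare is unchanged, the bridge job never brings retirement forward, whatever the utility function. Without compensation, the same is true for all parameter values if and only if an explicit elasticity of the utility function is non-decreasing. When this condition fails, a bridge job can divide the expected working life by an arbitrarily large factor.

*Keywords*: portfolio selection, job switch, bridge job, retirement date, borrowing constraint, pathwise comparison

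## 1 Introduction

Lighter jobs are often proposed as a way to keep older people at work, and there is survey evidence that flexible hours raise the expected retirement age (Hudomiet et al., 2019). Jeon and Koo (2021) built a model suited to this issue. An investor with a general utility function moves freely between two jobs, cannot borrow against her wage, and retires irreversibly. They motivate the second job as a substitute for retirement, and they find the optimal strategies. We ask whether it is one: does the agent retire later when the second job is available?

An extra job cannot lower the wealth at which she retires, since it raises the value of staying at work. But it also changes her income, saving and portfolio. She may therefore reach a higher target at an earlier date.

We give two answers. First, suppose that the bridge job comes with a wage cut that leaves her equally well off. Then, for every utility function, she retires no earlier on almost every path (Theorem 4.1).

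Second, suppose that wages are unchanged. The outcome is then governed by

$$
\mathcal E(c)=\begin{cases}\dfrac{c\,u'(c)}{u(\infty)-u(c)}&\text{if }u(\infty)<\infty,\\[2mm] c\,u'(c)&\text{if }u(\infty)=\infty.\end{cases}\tag{1.1}
$$

If $\mathcal E$ is non-decreasing, a bridge job weakly postpones retirement almost surely, for every market, credit limit and initial wealth (Theorem 4.2). Otherwise there are parameters for which it shortens the expected working life by an arbitrarily large factor (Theorem 4.3). Constant relative risk aversion (CRRA) satisfies the condition. Strictly decreasing relative risk aversion that exceeds one somewhere violates it.

Earlier retirement also occurs when no credit is available, which is the case of Jeon and Koo. If relative risk aversion tends to infinity, the condition remains necessary without credit, in every fixed market (Theorem 4.4).

Retirement under a borrowing constraint has been studied by Farhi and Panageas (2007), Choi et al. (2008) and Dybvig and Liu (2010), and under a positive credit limit by Park and Jang (2014). Jeon and Park (2023) combine job switching with retirement. The closest recent work is Ha et al. (2026). They solve a finite-horizon Cobb–Douglas model with flexible hours and examine numerically how flexibility affects retirement timing. The comparisons known to us in this literature concern wealth thresholds or are numerical. We know of no earlier pathwise ordering of retirement dates across job menus, and no characterization of the preferences for which it holds.

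Our proofs use the dual problem, which Jeon and Koo formulated as a game between a singular controller and a stopper (see also Hernández-Hernández et al., 2015). Section 3 is essentially their solution. We derive it again because we need credit limits, general menus and uniqueness of the date. The new step is to rescale one dual value function until two retirement boundaries coincide, and then to apply a maximum principle. This is related to the sliding method of Berestycki and Nirenberg (1991).

Section 2 sets up the model. Section 3 constructs the dual value function and identifies the retirement date. Section 4 contains the comparison theorems, and Section 5 concludes.

## 2 Model

A *job* is a pair $(\kappa,\epsilon)\in(0,1)\times\mathbb R$ of a satisfaction level and a wage. A *menu* is a non-empty compact set of jobs. Until her retirement date $\tau$, the agent picks a job $\zeta_t=(\kappa_t,\epsilon_t)$ from her menu at each instant. With discount rate $\delta>0$, she maximizes

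$$
U=\mathbb E\left[\int_0^\tau e^{-\delta t}u(\kappa_tc_t)\,dt+\int_\tau^\infty e^{-\delta t}u(c_t)\,dt\right].
$$

A menu $N\supset M$ is a *bridge extension* of $M$ if $\kappa_*\ge\kappa$ and $\epsilon_*\le\epsilon$ whenever $(\kappa_*,\epsilon_*)\in N\setminus M$ and $(\kappa,\epsilon)\in M$. The main case is the *two-job model*

$$
M=\{\mathfrak B_1\},\quad N=\{\mathfrak B_1,\mathfrak B_2\},\quad \mathfrak B_i=(\kappa_i,\epsilon_i),\quad 0<\kappa_1<\kappa_2<1,\quad 0<\epsilon_2<\epsilon_1 .
$$

**Financial Market:** The interest rate is $r>0$. One risky asset has drift $\mu>r$ and volatility $\sigma>0$. It is driven by a Brownian motion $W$, whose augmented filtration we use. Put $\theta=(\mu-r)/\sigma$. We call $(\delta,r,\theta)$ the *environment*, and we let $n_1>1$ and $n_2<0$ be the roots of

$$
\tfrac{\theta^2}{2}n(n-1)+(\delta-r)n-\delta=0 .
$$

**Wealth and Budget Constraint:** With the amount $\pi_t$ in the risky asset, wealth satisfies

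$$
dX_t=\left[rX_t+(\mu-r)\pi_t-c_t+\epsilon_t\mathbf 1_{\{t<\tau\}}\right]dt+\sigma\pi_t\,dW_t,\qquad X_0=x. \tag{2.1}
$$

There is a credit limit $\ell$ with $0\le r\ell<\bar\epsilon$, where $\bar\epsilon$ is the highest wage in the menu. Jeon and Koo take $\ell=0$. A strategy $(c,\pi,\zeta,\tau)$ is *admissible* if

- (a) $c\ge0$, $\pi$ and $\zeta$ are progressively measurable, and $c$ and $\pi^2$ are a.s. locally integrable;
- (b) $\tau$ is a stopping time with values in $[0,\infty]$;
- (c) $X_t\ge-\ell$ for $t<\tau$, and $X_t\ge0$ for $t\ge\tau$;
- (d) the negative part of the integrand in $U$ is integrable.

**Assumption 2.1.** The function $u\in C^1(0,\infty)$ is strictly increasing and strictly concave, with $u'(\infty)=0$. We set $u(0)=u(0+)\ge-\infty$.

Let $I$ be the inverse of $u'$, extended by zero on $[u'(0),\infty)$. Let $\tilde u(z)=\sup_{c\ge0}(u(c)-zc)$, so that $\tilde u'=-I$ and $\tilde u(0+)=u(\infty)$.

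**Assumption 2.2.** $\int_0^1\eta^{-n_2}I(\eta)\,d\eta<\infty$.

Only environments satisfying Assumption 2.2 are considered, and we suppose that at least one exists.

**Problem 1.** For a menu $M$ and $x\ge-\ell$, find the supremum $V_M(x)$ of $U$ over admissible strategies, and the optimal retirement date $\tau_M(x)$.

**Problem 2.** For which $u$ does $\tau_N(x)\ge\tau_M(x)$ hold a.s. for every environment, credit limit, initial wealth and bridge extension $N$ of $M$?

We proceed in three steps.

- (Step 1) We show that the retirement date depends on the menu only through two ratios of marginal utilities.
- (Step 2) We compare these ratios across menus by a maximum principle.
- (Step 3) We prove necessity by letting the Sharpe ratio tend to zero or the wages tend to infinity.

## 3 The Dual Problem and the Retirement Date

In this section the menu $M$ is fixed and omitted from the notation.

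### 3.1 Dual Value Function

Define

$$
\mathcal L=\tfrac{\theta^2}{2}z^2\partial_z^2+(\delta-r)z\partial_z-\delta,\qquad
\mathcal L_1=\tfrac{\theta^2}{2}z^2\partial_z^2+(\delta-r+\theta^2)z\partial_z-r,
$$

$$
C=\frac{2}{\theta^2(n_1-n_2)}=\frac{(n_1-1)(1-n_2)}{r(n_1-n_2)} .
$$

Then $(\mathcal LF)'=\mathcal L_1F'$, and both operators commute with dilations and with $z\partial_z$. A continuous function $P$ is *superharmonic* if $\mathcal L_1P\le0$ in the sense of distributions. Appendix A gives two elementary lemmas on these operators.

Let $G_t=\nu t+\theta W_t$, where $\nu=r-\delta+\theta^2/2$. We recall the solution after retirement (Karatzas and Shreve, 1998, Section 3.9; Jeon and Koo, 2021, Section 3.1 and Appendix A). The function

$$
J_R(z)=\mathbb E\int_0^\infty e^{-\delta t}\tilde u(ze^{-G_t})\,dt
$$

is $C^2$, with $\mathcal LJ_R+\tilde u=0$ and $J_R''>0$. Moreover,

$$
\mathcal X_R(z):=-J_R'(z)=C\int_0^1t^{-n_2}I(zt)\,dt+C\int_1^\infty t^{-n_1}I(zt)\,dt \tag{3.1}
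$$

decreases from $\infty$ to $0$. The weights in (3.1) have total mass $1/r$. The retiree's value is $V_R(x)=\inf_z(J_R(z)+xz)$. It is attained for $x>0$, and

$$
V_R(\mathcal X_R(z))=J_R(z)-zJ_R'(z)<u(\infty)/\delta. \tag{3.2}
$$

Before retirement the dual running payoff is the convex function

$$
\varphi(z)=\max_{(\kappa,\epsilon)\in M}\{\tilde u(z/\kappa)+\epsilon z\}. \tag{3.3}
$$

At a point of differentiability, any maximizer satisfies

$$
\varphi'(z)=\epsilon-q/\kappa,\qquad \varphi(z)-z\varphi'(z)=u(q),\qquad\text{where } q=I(z/\kappa). \tag{3.4}
$$

Put $h=\varphi-\tilde u$.

**Lemma 3.1.** *The function $h(z)/z$ is non-decreasing, with limits $-\infty$ at $0$ and $\bar\epsilon$ at $\infty$. It has a unique zero $\hat z$.*

*Proof.* We have $h(z)/z=\max_M\{\epsilon-\int_1^{1/\kappa}I(pz)\,dp\}$. This is strictly increasing for $z<u'(0)$ and equals $\bar\epsilon>0$ for $z\geq u'(0)$. The limits follow from $I(0+)=\infty$, $I(\infty)=0$ and compactness of $M$. ∎

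**Proposition 3.1.** *There exist $z_R\in(0,\hat z)$, $z_B>z_R$ and $J\in C^1(0,\infty)\cap C^2[z_R,\infty)$ such that*

$$
J=J_R\ \text{ on }(0,z_R],\qquad \mathcal LJ+\varphi=0\ \text{ on }[z_R,z_B],\qquad J'=\ell\ \text{ on }[z_B,\infty).
$$

*With $\mathcal X=-J'$, they have the following properties.*

- *(a) $J''>0$ on $[z_R,z_B)$. Thus $\mathcal X$ is a decreasing bijection from $(0,z_B]$ onto $[-\ell,\infty)$.*
- *(b) $\mathcal X<\mathcal X_R$ and $J>J_R$ on $(z_R,\infty)$.*
- *(c) $\varphi'(z_B-)>r\ell$.*

*Proof.* For $s\in(0,\hat z]$, let $w_s$ solve $\mathcal Lw_s+h=0$ on $[s,\infty)$ with $w_s(s)=w_s'(s)=0$. By (A.1), the function $\mathcal X_s=\mathcal X_R-w_s'$ is

$$
\mathcal X_s(z)=\mathcal X_R(z)+Cn_1z^{n_1-1}\int_s^z\eta^{-n_1-1}h(\eta)\,d\eta-Cn_2z^{n_2-1}\int_s^z\eta^{-n_2-1}h(\eta)\,d\eta .
$$

Let $A(s)=\int_s^\infty\eta^{-n_1-1}h(\eta)\,d\eta$. By Lemma 3.1, $A$ increases strictly on $(0,\hat z]$ from $-\infty$ to a positive value. Call its zero $s_0$. Since $h(\eta)/\eta\to\bar\epsilon$,

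$$
\mathcal X_s(z)=Cn_1A(s)z^{n_1-1}-\bar\epsilon/r+o(1)\qquad(z\to\infty),
$$

locally uniformly in $s$.

Hence $\min_{z\ge s}\mathcal X_s(z)$ is attained and is continuous in $s\in(s_0,\hat z]$. It is positive at $s=\hat z$, where $\mathcal X_s\ge\mathcal X_R$. It is below $-\ell$ for $s$ near $s_0$, because $\mathcal X_{s_0}(\infty)=-\bar\epsilon/r<-\ell$.

Choose $z_R\in(s_0,\hat z)$ at which this minimum equals $-\ell$, and let $z_B$ be the first minimizer. Since $\mathcal X_{z_R}(z_R)>0$, we have $z_B>z_R$ and $\mathcal X_{z_R}'(z_B)=0$. Set $J=J_R+w_{z_R}$ on $[z_R,z_B]$, and extend it as in the statement.

(a) The function $zJ''$ is superharmonic on $[z_R,z_B]$, because $\mathcal L_1(zJ'')=-z\varphi''\le0$. It vanishes at $z_B$, and

$$
J''(z_R+)=J_R''(z_R)-\frac{2h(z_R)}{\theta^2z_R^2}>0 .
$$

Lemma A.2 gives the claim.

(b) Let $w=J-J_R$. Lemma A.1 gives $w'>0$ on $(z_R,\hat z\wedge z_B]$. Also $w'=\ell+\mathcal X_R>0$ on $[z_B,\infty)$. If $\hat z<z_B$, then $h$ is non-decreasing on $[\hat z,z_B]$. So $w'$ is superharmonic there, and it is positive by Lemma A.2.

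(c) We have $\mathcal L_1\mathcal X=\varphi'$ a.e. on $(z_R,z_B)$. Put $\Gamma(v)=C(e^{(1-n_2)v}-e^{(1-n_1)v})$, which has the sign of $v$. Whenever $z$ and $ze^{-v}$ lie in $[z_R,z_B]$, variation of constants gives

$$
\mathcal X(ze^{-v})=\mathcal X(z)+\tfrac{\theta^2}{2}zJ''(z)\Gamma(v)+\int_0^v\Gamma(v-t)\left[\varphi'(ze^{-t})+r\mathcal X(z)\right]dt. \tag{3.5}
$$

Take $z=z_B$ and $v>0$. Since $J''(z_B)=0$, the integral is positive by (a). As $\varphi'$ is non-decreasing, (c) follows. ∎

### 3.2 Verification and the Retirement Date

For $0\le a\le b$ with $b>0$, define

$$
T(a,b)=\inf\Big\{t\ge0:\ G_t\ge a\ \text{ or }\ G_t-\min_{s\le t}G_s\ge b\Big\}.
$$

This time is a.s. finite and non-decreasing in $a$ and $b$. By continuity of paths, it increases strictly when both arguments do.

It is also the time at which a Brownian motion with drift $\nu$ and volatility $\theta$, started at $b-a$ and reflected at $0$, reaches $b$. Dynkin's formula therefore gives (compare Taylor, 1975)

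$$
\mathbb E\,T(a,b)=m(b)-m(b-a),\qquad m(v)=\frac{2}{\theta^2}\int_0^v\!\!\int_0^se^{-2\nu t/\theta^2}\,dt\,ds. \tag{3.6}
$$

**Theorem 3.1.** *Let $x\ge-\ell$, and let $y\in(0,z_B]$ solve $\mathcal X(y)=x$. Then*

$$
V(x)=J(y)+xy=\min_{z>0}\,(J(z)+xz).
$$

*An optimal strategy exists. Every optimal strategy retires a.s. at*

$$
\tau(x)=T(a,b),\qquad a=\log^+(y/z_R),\qquad b=\log(z_B/z_R). \tag{3.7}
$$

*Proof.* We use the non-increasing multiplier of He and Pagès (1993). Let

$$
Y_t=ye^{-G_t},\qquad D_t=1\wedge\inf_{s\le t}(z_B/Y_s),\qquad Z_t=Y_tD_t\le z_B .
$$

The first time $\tau^*$ at which $Z\le z_R$ equals $T(a,b)$.

Take an admissible strategy, and put $\bar J(z)=J(z)-\ell z$. Consider the processes

$$
e^{-\delta t}Z_t(X_t+\ell)+\int_0^te^{-\delta s}Z_s(c_s-\epsilon_s+r\ell)\,ds,
$$

$$
e^{-\delta t}\bar J(Z_t)+\int_0^te^{-\delta s}\left[\varphi(Z_s)-r\ell Z_s+|h(Z_s)|\mathbf 1_{\{Z_s<z_R\}}\right]ds,
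$$

both stopped at $\tau$. The first is a local supermartingale, since $(X+\ell)\,dD\le0$. The second is a local martingale by Itô's formula, since $D$ moves only when $Z=z_B$, where $\bar J'=0$. Both are bounded below, so both are supermartingales.

We have $u(\kappa_tc_t)\le\varphi(Z_t)+Z_t(c_t-\epsilon_t)$. The conditional expected utility after $\tau$, discounted to $\tau$, is at most $J_R(Z_\tau)+Z_\tau X_\tau$. Adding the two supermartingale inequalities and using Fatou's lemma yields

$$
U+\mathbb E\left[\int_0^\tau e^{-\delta t}|h(Z_t)|\mathbf 1_{\{Z_t<z_R\}}\,dt+\mathbf 1_{\{\tau<\infty\}}e^{-\delta\tau}(J-J_R)(Z_\tau)\right]\le J(y)+xy. \tag{3.8}
$$

If $y\le z_R$, immediate retirement attains $J(y)+xy$. Otherwise, up to $\tau^*$, let $\zeta_t$ be a measurably chosen maximizer in (3.3) at $Z_t$, and set

$$
c_t=I(Z_t/\kappa_t)/\kappa_t,\qquad \pi_t=\theta Z_tJ''(Z_t)/\sigma .
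$$

On $[z_R,z_B]$ the derivative $\mathcal X'$ is Lipschitz, $\mathcal L_1\mathcal X=\varphi'$ a.e., and $\mathcal X'(z_B)=0$. By Itô's formula and (3.4), $X_t=\mathcal X(Z_t)\ge-\ell$ solves (2.1). From $\tau^*$ on, use the retiree's optimal strategy.

Both stopped processes are now bounded martingales, and every inequality above is an equality. Thus $V(x)=J(y)+xy$, which is the stated minimum by convexity of $J$.

For any optimal strategy the expectation in (3.8) vanishes. Proposition 3.1(b) then forces $\tau\ge\tau^*$. The process $Z$ spends positive time below $z_R$ immediately after $\tau^*$, which forces $\tau\le\tau^*$. ∎

**Remark 3.1.** The retirement wealth is $x_R=\mathcal X_R(z_R)$. Since $J(z)=\sup_{x\ge-\ell}(V(x)-xz)$, the objects $J$, $z_R$ and $z_B$ are unique. Enlarging the menu weakly raises $J$, and so weakly lowers $z_R$. The equation $\mathcal LJ+\varphi=0$ at $z_B$ reads

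$$
\varphi(z_B)-r\ell z_B=\delta V(-\ell). \tag{3.9}
$$

## 4 Comparison of Retirement Dates

We now compare two menus $M$ and $N$ with the same environment and credit limit. All inequalities between retirement dates hold almost surely.

### 4.1 A Comparison Lemma

For $\lambda>0$ put

$$
K(z)=J_M(z)-\frac{J_N(\lambda z)}{\lambda},\qquad \psi(z)=\varphi_M(z)-\frac{\varphi_N(\lambda z)}{\lambda}.
$$

Note that $K'(z)=\mathcal X_N(\lambda z)-\mathcal X_M(z)$.

**Lemma 4.1.** *Let $z_0\in[z_R^M,z_B^M)$ and $\lambda z_0\ge z_R^N$. Suppose that $K(z_0)\ge0$, that $K'(z_0)\ge0$, and that $\psi^+$ is non-decreasing on $[z_0,z_B^M]$. Then*

$$
K'\ge0\ \text{ on }[z_0,z_B^M]\qquad\text{and}\qquad z_B^N\ge\lambda z_B^M .
$$

*If $K'(z_0)>0$, both inequalities are strict.*

*Proof.* Let $\beta=\min\{z_B^M,z_B^N/\lambda\}$. Since $\mathcal X_N(\lambda z_0)\ge\mathcal X_M(z_0)>-\ell$, we have $\beta>z_0$. On $[z_0,\beta]$ we have $\mathcal LK+\psi=0$.

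There is $\xi\in[z_0,\beta]$ such that $\psi\le0$ on $[z_0,\xi)$ and $\psi$ is non-decreasing on $[\xi,\beta]$. By Lemma A.1, $K'\ge0$ on $[z_0,\xi]$. On $[\xi,\beta]$ the function $K'$ is superharmonic.

Suppose that $\beta<z_B^M$. Then

$$
K'(\beta)=-\ell-\mathcal X_M(\beta)<0,\qquad K''(\beta)=J_M''(\beta)>0 .
$$

So $K'$ attains a negative minimum $-p$ in the interior of $[\xi,\beta]$. But $K'+p$ is superharmonic and positive at both ends, which contradicts Lemma A.2.

Hence $\beta=z_B^M$. Now $K'(\beta)=\mathcal X_N(\lambda\beta)+\ell\ge0$, and Lemma A.2 gives $K'\ge0$ throughout.

If $K'(z_0)>0$, the same two lemmas give $K'>0$ on $[z_0,\xi]\cup[\xi,\beta)$. If $K'(\beta)$ were zero, we would have $\xi<\beta$ and $\lambda\beta=z_B^N$. Then $K''(\beta)=0$, contrary to Lemma A.2. So $K'(\beta)>0$, that is, $\lambda\beta<z_B^N$. ∎

### 4.2 Comparison I: Compensated Changes

The first theorem applies, in particular, when a bridge job is added to $\{\mathfrak B_1\}$ and both wages are then reduced.

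**Theorem 4.1.** *Suppose that every job in $N$ has a satisfaction level at least as high as every job in $M$.*

- *(a) If $V_N(x)=V_M(x)$, then $\tau_N(x)\ge\tau_M(x)$.*
- *(b) If $x_R^N=x_R^M$, then $\tau_N(x)\ge\tau_M(x)$ for every $x\ge-\ell$.*

*Proof.* Take $\lambda=1$. The function

$$
\frac{\psi(z)}{z}=\max_{(\kappa,\epsilon)\in M}\ \min_{(\kappa_*,\epsilon_*)\in N}\left\{\epsilon-\epsilon_*-\int_{1/\kappa_*}^{1/\kappa}I(pz)\,dp\right\}
$$

is non-decreasing, and hence so is $\psi^+$. Part (b) follows from (3.7) and Lemma 4.1 with $z_0=z_R^M$, where $K=K'=0$.

For (a) we may assume $y_M>z_R^M$, since otherwise $\tau_M(x)=0$. Theorem 3.1 and $V_N(x)=V_M(x)$ give

$$
K(y_M)\le0\le K(y_N). \tag{4.1}
$$

By (3.7), it suffices to prove three inequalities.

(i) $z_R^N\le z_R^M$. Otherwise $K$ and $K'$ are positive on $(z_R^M,z_R^N]$ by Proposition 3.1(b). If $z_R^N<z_B^M$, we also apply Lemma 4.1 at $z_0=z_R^N$. In either case $K>0$ on $(z_R^M,z_B^M]$, contrary to (4.1).

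(ii) $y_N\ge y_M$. Otherwise strict convexity of $J_M$ on $(0,z_B^M]$ gives $K(y_N)>0$. Since $K\le0$ on $(0,z_R^M]$, some $z_0\in(z_R^M,y_N)$ has $K(z_0)>0$ and $K'(z_0)>0$. Lemma 4.1 then gives $K(y_M)>0$, contrary to (4.1).

(iii) $z_B^N\ge z_B^M$. This is clear if $y_N\ge z_B^M$. If not, apply Lemma 4.1 at $z_0=y_N$. There $K\ge0$ by (4.1), and $K'=x-\mathcal X_M(y_N)\ge0$ by (ii). ∎

### 4.3 Comparison II: Uncompensated Changes

**Condition (E).** The function $\mathcal E$ in (1.1) is non-decreasing on $(0,\infty)$.

**Remark 4.1.** When $u$ is a distribution function, (E) is the increasing generalized failure rate property (Lariviere, 2006). For $u\in C^2$, let $\gamma(c)=-cu''(c)/u'(c)$. If $u(\infty)=\infty$, then (E) means $\gamma\le1$. If $u(\infty)<\infty$, then

$$
\frac1{\mathcal E(c)}=\int_1^\infty\exp\left(-\int_1^p\frac{\gamma(sc)}{s}\,ds\right)dp .
$$

Thus (E) holds whenever $\gamma$ is non-decreasing, which covers CRRA and exponential utility. It fails whenever $\gamma$ is non-increasing, non-constant and somewhere above one.

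**Theorem 4.2.** *Assume (E), and let $N$ be a bridge extension of $M$. Then $\tau_N(x)\ge\tau_M(x)$ for every $x\ge-\ell$. More precisely, either the two dates coincide for every $x$, or $x_R^N>x_R^M$ and $\tau_N(x)>\tau_M(x)$ for every $x<x_R^N$.*

*Proof.* Take $\lambda=z_R^N/z_R^M\le1$ and $z_0=z_R^M$.

If $\lambda=1$, then $\psi\le0$, $K\le0$ and $K(z_0)=K'(z_0)=0$. Lemma 4.1 gives $K=0$ on $[z_0,z_B^M]$. So $J_N=J_M$, and the dates coincide.

Let $\lambda<1$. By (3.2), we can choose $\bar c>I(z_R^N)$ with $u(\bar c)>\delta V_R(x_R^N)$. Adding a constant to $u$ changes neither the strategies nor $\mathcal E$, so we normalize $u(\bar c)=0$. Then

$$
c\mapsto\frac{c\,u'(c)}{-u(c)}\quad\text{is non-decreasing on }(0,\bar c), \tag{4.2}
$$

because it is the product of $\mathcal E$ and a positive increasing function.

With this normalization, (3.2) shows that $J_R(z)/z$ increases on $[z_R^N,z_R^M]$. Therefore

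$$
K(z_0)=z_R^M\left[\frac{J_R(z_R^M)}{z_R^M}-\frac{J_R(z_R^N)}{z_R^N}\right]>0,\qquad K'(z_0)=x_R^N-x_R^M>0 .
$$

We claim that $\psi^+$ is non-decreasing on $[z_0,\infty)$. If not, since $\psi$ is locally Lipschitz, there is $z\ge z_0$ at which $\varphi_M'(z)$ and $\varphi_N'(\lambda z)$ exist and $\psi(z)>0>\psi'(z)$. Let $(\kappa,\epsilon)$ be a maximizer for $\varphi_M(z)$, and let $(\kappa_*,\epsilon_*)$ be one for $\varphi_N(\lambda z)$.

If $(\kappa_*,\epsilon_*)\in M$, then $\varphi_N'(\lambda z)$ is a subgradient of $\varphi_M$ at $\lambda z$. Convexity gives $\psi'(z)\ge0$, a contradiction. Hence $\kappa_*\ge\kappa$ and $\epsilon_*\le\epsilon$.

Put $q=I(z/\kappa)$ and $q_*=I(\lambda z/\kappa_*)$, so that $q\le q_*<\bar c$. By (3.4),

$$
\psi'(z)=\epsilon-\epsilon_*+\frac{q_*}{\kappa_*}-\frac q\kappa<0,\qquad
\psi(z)-z\psi'(z)=u(q)-\frac{u(q_*)}{\lambda}>0 .
$$

The first inequality gives $q/\kappa>q_*/\kappa_*$, and in particular $q>0$. The second gives $0<-u(q)<-u(q_*)/\lambda$. Consequently

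$$
\frac{q\,u'(q)}{-u(q)}=\frac{zq/\kappa}{-u(q)}>\frac{\lambda zq_*/\kappa_*}{-u(q_*)}=\frac{q_*u'(q_*)}{-u(q_*)} .
$$

This contradicts (4.2) and proves the claim.

Lemma 4.1 now gives $z_B^N>\lambda z_B^M$, that is, $b_N>b_M$. For $x<x_R^M$ it also gives $\mathcal X_N(\lambda y_M)>x$. Thus $y_N>\lambda y_M$, that is, $a_N>a_M$, and (3.7) applies. For $x_R^M\le x<x_R^N$ we have $\tau_M(x)=0<\tau_N(x)$. ∎

**Corollary 4.1.** *In the two-job model with CRRA utility and $\ell=0$,*

$$
\tau_{\{\mathfrak B_1\}}(0)\le\tau_{\{\mathfrak B_1,\mathfrak B_2\}}(0)\le\tau_{\{\mathfrak B_2\}}(0).
$$

*Proof.* The first inequality is Theorem 4.2. By homogeneity, rescaling the wage of the menu $\{\mathfrak B_2\}$ rescales its retirement wealth and leaves $\tau_{\{\mathfrak B_2\}}(0)$ unchanged. Choose the scale that matches the retirement wealth of $\{\mathfrak B_1,\mathfrak B_2\}$, and apply Theorem 4.1(b). ∎

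For the converse we take $\delta=r$ and let $\theta\downarrow0$. Then $n_1=1-n_2\to\infty$, so Assumption 2.2 holds for small $\theta$. The functions $\varphi$ and $h$ do not depend on $\theta$.

**Lemma 4.2.** *Fix $\delta=r$, a menu, a credit limit and $x\ge-\ell$. Suppose that $\varphi(z)+rxz$ has a unique minimizer $\bar z$. As $\theta\downarrow0$, the number $a$ in (3.7) behaves as follows.*

- *(a) If $h(\bar z)>0$, then $a$ stays bounded away from zero.*
- *(b) If $h(\bar z)<0$, then $a=O(\theta)$.*

*Proof.* Here $\Gamma(v)=2Ce^{v/2}\sinh((n_1-n_2)v/2)$, so

$$
\Gamma(v)/v\ge2e^{v/2}/\theta^2\qquad(v\ne0). \tag{4.3}
$$

(a) Fix $\hat z<z_1<z_2<\bar z$. Proposition 3.1(c) gives $z_B>\bar z$, so $[z_1,z_2]\subset[z_R,z_B]$. On $[z_1,z_2]$, the function $\varphi'+rx$ is bounded above by a negative constant.

Suppose that $\mathcal X(z_1)\le x$. Apply (3.5) with $z=z_1$ and $v=-\log(z_2/z_1)$. By (4.3),

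$$
\mathcal X(z_2)\le x-c_0/\theta^2,
$$

where $c_0>0$ does not depend on $\theta$. For small $\theta$ this contradicts $\mathcal X\ge-\ell$. Hence $y>z_1$ and $a>\log(z_1/\hat z)$.

(b) Fix $z_1\in(\bar z,\hat z)$. With $A$ and $s_0$ as in the proof of Proposition 3.1,

$$
(n_1-1)z_1^{n_1-1}A(z_1)=(n_1-1)\int_1^\infty t^{-n_1}\frac{h(z_1t)}{z_1t}\,dt\longrightarrow\frac{h(z_1)}{z_1}<0 .
$$

So $z_1<s_0<z_R$ for small $\theta$. If $a>0$, apply (3.5) with $z=y$ and $v=a$. By (4.3),

$$
\big(\varphi'(z_1+)+rx\big)\,\frac{a^2}{\theta^2}\le x_R-x\le\mathcal X_R(z_1)-x .
$$

The first factor is a positive constant. The right side stays bounded, because (3.1) gives

$$
r\mathcal X_R(z_1)\le I(z_1/2)+(1-n_2)\int_0^{1/2}t^{-n_2}I(z_1t)\,dt,
$$

and the last term tends to zero by dominated convergence. ∎

**Theorem 4.3.** *Suppose that (E) fails, and fix $\delta=r>0$. There are a two-job model and a wealth level $x\in(-\epsilon_2/r,0)$ with the following properties as $\theta\downarrow0$.*

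- *(a) For every credit limit $\ell\in[-x,\epsilon_1/r)$, we have $\mathbb E\tau_N(x)/\mathbb E\tau_M(x)\to0$.*
- *(b) For $\ell=-x$, we have $\mathbb E\tau_M(x)\to\infty$, while $\mathbb E\tau_N(x)$ stays bounded. Moreover, $\tau_N(x)<\tau_M(x)$ a.s. for all small $\theta$.*

*Hence the answer to Problem 2 is exactly the class of utility functions satisfying (E).*

*Proof.* Choose $q_1<q_2$ with $\mathcal E(q_1)>\mathcal E(q_2)$. For $\Lambda>q_2$ put

$$
z_i(\Lambda)=\frac{q_iu'(q_i)}{\Lambda},\qquad \rho_i(\Lambda)=\frac{\tilde u(z_i(\Lambda))-u(q_i)}{z_i(\Lambda)} .
$$

Since $\tilde u(0+)=u(\infty)$, both $\rho_i$ are positive for large $\Lambda$, and

$$
\limsup_{\Lambda\to\infty}\frac{\rho_1(\Lambda)}{\rho_2(\Lambda)}\le\frac{\mathcal E(q_2)}{\mathcal E(q_1)}<1 .
$$

This is immediate when $u(\infty)<\infty$. When $u(\infty)=\infty$, it follows from $z_1>z_2$, which gives $\tilde u(z_1)\le\tilde u(z_2)\to\infty$.

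Fix $\Lambda_1$ and $x$ with $0<\rho_1(\Lambda_1)<-rx<\rho_2(\Lambda_1)$. For $\Lambda_2\in(q_2,\Lambda_1]$ define

$$
\mathfrak B_i=(q_i/\Lambda_i,\ \Lambda_i-rx),\qquad \bar z_i=z_i(\Lambda_i).
$$

For the one-job menu $\{\mathfrak B_i\}$, the function $\varphi(z)+rxz$ has the unique minimizer $\bar z_i$ and minimum $u(q_i)$. Therefore

$$
h_{\{\mathfrak B_i\}}(\bar z_i)=\bar z_i\big(-rx-\rho_i(\Lambda_i)\big).
$$

In particular, $h_M(\bar z_1)>0$.

When $\Lambda_2=\Lambda_1$, the wages are equal. Then $\mathfrak B_2$ is the strict maximizer for $\varphi_N(\bar z_2)$, and $h_N(\bar z_2)<0$. Both facts persist for $\Lambda_2$ slightly below $\Lambda_1$, and such a choice gives a two-job model. Since $\varphi_N\ge\varphi_{\{\mathfrak B_2\}}$ with equality at $\bar z_2$, this point is the unique minimizer of $\varphi_N(z)+rxz$.

By Lemma 4.2, $a_M$ stays bounded away from zero and $a_N=O(\theta)$. In (3.6) we now have $m(v)=2(v-1+e^{-v})/\theta^2$, so

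$$
m(a)\le\mathbb E\,T(a,b)\le2a/\theta^2 .
$$

This proves (a). If $\ell=-x$, then $a=b$ for both menus. Part (b) follows from $b_N<b_M$ and $m(b_N)\le b_N^2/\theta^2$. ∎

**Remark 4.2.** The failure does not require the agent to abandon $\mathfrak B_1$. If $r\ell\ge\epsilon_2$ in part (a), Proposition 3.1(c) and (3.4) show that she chooses $\mathfrak B_1$ near her credit limit. She also uses $\mathfrak B_2$, since otherwise the two dates would coincide.

**Remark 4.3.** For bounded $u$, the quantity $\mathcal E$ compares the cost of a small proportional cut in consumption with the utility that remains to be gained. A more satisfying job can raise effective consumption $\kappa c$. If $\mathcal E$ falls as a result, saving for retirement becomes cheaper relative to its reward.

### 4.4 Comparison III: The Model without Credit

Theorem 4.3 uses an indebted agent. Debt is not needed for the phenomenon itself.

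**Example 4.1.** Let $u(c)=\log c-c^{-8}$, whose relative risk aversion falls from $9$ to $1$. Take

$$
\mathfrak B_1=(1/8,\,8),\qquad \mathfrak B_2=(1/3,\,6),\qquad \delta=r,\qquad \ell=x=0 .
$$

The one-job payoffs have minimizers $9/8$ and $11/64$, with minima $u(1)=-1$ and $u(2)$. Since $\tilde u(z)\le-1-\log z$, we have $h_M(9/8)>0$.

At $z=11/64$, the payoff of $\mathfrak B_1$ is $\tilde u(11/8)+11/8<3/8<u(2)$. So $11/64$ is also the unique minimizer of $\varphi_N$. Moreover,

$$
\tilde u(11/64)\ge u(6)-33/32>\log2>u(2),
$$

so $h_N(11/64)<0$.

By Lemma 4.2, all conclusions of Theorem 4.3(b) hold with $\ell=x=0$. The values used here depend only on $u$ restricted to $[1,\infty)$. One may therefore modify $u$ near zero to make $u(0)$ finite, as Jeon and Koo assume.

**Theorem 4.4.** *Let $\ell=0$, and fix any environment. Suppose that $u\in C^2$ and $\gamma(c)\to\infty$ as $c\to\infty$. Then $\tau_N(x)\ge\tau_M(x)$ for all two-job models and all $x\ge0$ if and only if (E) holds. If (E) fails, some two-job model has $\tau_N(x)<\tau_M(x)$ a.s. for all small $x\ge0$.*

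*Proof.* By Theorem 4.2, only the last assertion needs proof. The function $u$ is bounded above, and we normalize $u(\infty)=0$. Then $V\le0$ and $J_R(0+)=0$.

As $z\downarrow0$, we have $-zI'(z)/I(z)=1/\gamma(I(z))\to0$. So $I$ is slowly varying at zero, and $I(zt)\le t^{-1/2}I(z)$ for small $z$ and $t\le1$. Dominated convergence in (3.1) gives

$$
\mathcal X_R(z)\sim I(z)/r=o(1/z)\qquad(z\downarrow0). \tag{4.4}
$$

Choose $q_1<q_2$ with $\mathcal E(q_1)>\mathcal E(q_2)$. Let $d_i=q_i-u(q_i)/u'(q_i)$ be the zero of the tangent to $u$ at $q_i$. Strict concavity gives $d_1<d_2$. The function $\tilde u(s/d_i)+s$ vanishes at $s=d_iu'(q_i)$, and its slope there is

$$
1-\frac{q_i}{d_i}=\frac1{1+\mathcal E(q_i)} .
$$

Put

$$
\Phi_M(s)=\tilde u(s/d_1)+s,\qquad \Phi_N(s)=\max\{\Phi_M(s),\ \tilde u(s/d_2)+\omega s\}.
$$

Fix $\omega<1$ sufficiently close to $1$. Then these functions have positive zeros $s_M$ and $s_N$, are $C^1$ near them, and satisfy

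$$
0<\Phi_M'(s_M)<\Phi_N'(s_N). \tag{4.5}
$$

For large $\Lambda$, take $\mathfrak B_1=(d_1/\Lambda,\Lambda)$ and $\mathfrak B_2=(d_2/\Lambda,\omega\Lambda)$. For either menu, $\varphi(z)=\Phi(\Lambda z)$. We drop the menu index, write $s_*$ for the zero of $\Phi$, and let $\Lambda\to\infty$.

The function $\Phi$ is convex, with $\Phi(0+)=0$ and $\Phi'(0+)=-\infty$. So it is negative on $(0,s_*)$ and positive beyond $s_*$. By Proposition 3.1(c), $\Lambda z_B$ stays bounded away from zero. By (3.9) and Proposition 3.1(b),

$$
\delta J_R(z_B)<\Phi(\Lambda z_B)\le0 .
$$

The upper bound gives $z_B\le s_*/\Lambda\to0$. The lower bound then gives $\Lambda z_B\to s_*$.

For $0<v\le b$, formula (3.5) at $z=z_B$ yields

$$
\Lambda\int_0^v\Gamma(v-t)\,\Phi'(\Lambda z_Be^{-t})\,dt=\mathcal X(z_Be^{-v})\le\mathcal X_R(z_Be^{-v}). \tag{4.6}
$$

For any fixed small $v$, the integral has a positive limit, while the right side is $o(\Lambda)$ by (4.4). Thus $b\to0$, and $\Lambda z_R\to s_*$.

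At $v=b$ there is equality in (4.6). Using $\Gamma(t)\sim2t/\theta^2$, (4.4) and slow variation, we obtain

$$
b^2\sim\frac{\theta^2\,I(1/\Lambda)}{r\Lambda\,\Phi'(s_*)} .
$$

By (4.5), $b_N<b_M$ for large $\Lambda$. Fix such a $\Lambda$. As $x\downarrow0$ we have $a_M\to b_M$, while $a_N\le b_N$. The assertion now follows from (3.7). ∎

## 5 Conclusion

A compensated bridge job never brings retirement forward. An uncompensated one has this property for all parameters exactly when $\mathcal E$ is non-decreasing. Otherwise it can raise the retirement wealth and still make the agent retire earlier on almost every path.

Two questions remain open. When no credit is available, we have not determined the exact class of utility functions outside the setting of Theorem 4.4. With a mandatory retirement date the boundaries depend on time, and a single rescaling need not align them.

## A Properties of $\mathcal L$ and $\mathcal L_1$

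Throughout, $0<\alpha<\beta<\infty$.

**Lemma A.1.** *Let $\mathcal LF+g=0$ on $[\alpha,\beta]$, where $g\le0$ is continuous. If $F(\alpha)\ge0$ and $F'(\alpha)\ge0$, then $F'\ge0$. Moreover, for $z>\alpha$, we have $F'(z)>0$ if $F'(\alpha)>0$ or if $g$ is not identically zero on $[\alpha,z]$.*

*Proof.* Let $k(t)=C(t^{n_1}-t^{n_2})$. Variation of constants gives

$$
F(z)=F(\alpha)\,\frac{n_1(z/\alpha)^{n_2}-n_2(z/\alpha)^{n_1}}{n_1-n_2}+\frac{\theta^2}{2}\alpha F'(\alpha)\,k(z/\alpha)-\int_\alpha^zk(z/\eta)\,g(\eta)\,\frac{d\eta}{\eta}. \tag{A.1}
$$

The coefficient of $F(\alpha)$ is non-decreasing for $z\ge\alpha$. Also $k(1)=0$ and $k'>0$. Differentiating (A.1) proves both claims. ∎

**Lemma A.2.** *Let $P$ be superharmonic on $[\alpha,\beta]$, with $P(\alpha)\ge0$ and $P(\beta)\ge0$. Then $P\ge0$. If $P(\alpha)>0$, then $P>0$ on $[\alpha,\beta)$, and either $P(\beta)>0$ or $P'(\beta-)<0$.*

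*Proof.* The kernel of $\mathcal L_1$ is spanned by $z^{n_1-1}$ and $z^{n_2-1}$. Consequently $\mathcal L_1P$ is a positive smooth multiple of the second derivative of $z^{1-n_2}P$ with respect to $z^{n_1-n_2}$. This change of variable is classical; see Dayanik and Karatzas (2003). Thus $z^{1-n_2}P$ is a concave function of $z^{n_1-n_2}$. It lies above its chord, and all the assertions follow. ∎
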